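\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Space Complexity of Coresets under Every Time Decay Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a time-decay stream, the point of age $t$ has weight $w(t)$ for a non-increasing function $w$. Braverman, Lang, Ullah and Zhou showed that any offline coreset construction can be carried over to such streams when $w$ decays polynomially. We determine what this costs for every $w$. Up to polylogarithmic factors, the overhead on streams of length $n$ is
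\[
\max_{a\le n}\lambda_w(a),\qquad\text{where}\quad \lambda_w(a)=\frac{a\,w(a)}{w(a)+w(a+1)+\dots+w(2a-1)}.
\]
More precisely, any problem with offline $\epsilon$-coresets of size $\tilde O(d/\epsilon^2)$ has a deterministic time-decay algorithm that stores $\tilde O(\max_{a\le n}\min\{a,\lambda_w(a)\,d/\epsilon^2\})$ points. The algorithm does not need to know $w$ until query time. Conversely, one explicit problem of this kind needs as many bits, up to polylogarithmic factors and on streams of length $2n$, for every $w$ and every small $\epsilon$. The lower bound holds for all randomized streaming algorithms. Our algorithm takes exponential time in general, and it has a polynomial-time version when sensitivity bounds are computable.
\end{abstract}

\section{Introduction}
A \emph{coreset} is a small weighted subset of a dataset on which every candidate solution has nearly its true cost. Coresets are known for clustering, regression, subspace approximation, graph cuts, quantiles and many other problems. Much of their value comes from one general fact: by merge-and-reduce \cite{BS80}, a problem with small offline coresets also has a small-space algorithm on insertion-only streams. This paper determines how far that fact extends when old data counts for less than new data.

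\subsection{Motivation}
In the \emph{time decay} model of Cohen and Strauss \cite{CS03}, the $t^{\text{th}}$ most recent point has weight $w(t)$. Braverman, Lang, Ullah and Zhou \cite{BLUZ19} extended merge-and-reduce to polynomial decay, $w(t)=t^{-s}$. They cut the stream into blocks whose points have nearly equal weights at all future times, and keep one coreset per block. They also observed that for exponential decay the number of blocks grows linearly with the stream, and so turned to an algorithm specific to clustering.

This leaves a basic question. \emph{For which decay functions does a general framework exist, and what is its least possible overhead?}

Counting blocks does not give the answer. Suppose that the last $W$ points have weight $1$ and all older points have weight $1/2$. Any two recent points will at some time have weights that differ by a factor of $2$, so $W$ blocks are needed. We will see that the true overhead is polylogarithmic. If $1/2$ is replaced by $0$, we get the sliding window, and then the overhead really is $W$. We give a formula that covers these cases and all others.

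\paragraph{Organization.} Section~\ref{sec:results} states the results and the ideas behind them. Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:prelim} collects definitions and tools. Section~\ref{sec:upper} gives the algorithm and its analysis. Section~\ref{sec:lower} proves the lower bound.

\section{Our Contributions}\label{sec:results}
A \emph{decay function} is any non-increasing $w:\{1,2,\dots\}\to[0,\infty)$. Let $\lambda_w(a)$ be the ratio of $w(a)$ to the mean of $w$ on $\{a,\dots,2a-1\}$, and let $\lambda_w(a)=0$ if $w(a)=0$. Thus $1\le\lambda_w(a)\le a$ whenever $w(a)>0$. Define
\[
\Lambda_w(n)=\max_{a\le n}\lambda_w(a),\qquad
\Psi_w(n,D)=\max_{a\le n}\,\min\{a,\ D\lambda_w(a)\}\ \le\ D\,\Lambda_w(n).
\]
Table~\ref{tab} lists examples. The notations $\tilde O$ and $\tilde\Theta$ hide powers of $\log n$.

\begin{table}[htb]
\centering
\begin{tabular}{|l|l|l|}
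\hline
Decay & $w(t)$ & $\Lambda_w(n)$\\
\hline\hline
Polynomial & $t^{-s}$ & $\Theta(\min\{n,1+s\})$\\
Doubling, jumps allowed & any $w$ with $w(2t)\ge w(t)/C$ & at most $C$\\
Step & $1$ for $t\le W$, then $\delta$ & $\Theta(\min\{W,1/\delta\})$\\
Linear ramp & $\max\{1-t/W,\delta\}$ & $\Theta(\min\{W,1/\sqrt\delta\})$\\
Sliding window & $1$ for $t\le W$, then $0$ & $W$\\
Stretched exponential & $\exp(-t^\alpha)$, fixed $0<\alpha<1$ & $\Theta(n^\alpha)$\\
Exponential & $2^{-t/h}$ & $\Theta(n/h)$\\
\hline
\end{tabular}
\caption{The overhead of some decay functions, for $1\le W,h\le n$ and $0<\delta\le 1/2$.}
\label{tab}
\end{table}

\subsection{Upper bound}
We assume only that every \emph{unweighted} set of at most $n$ points has a $\xi$-coreset of $F(\xi)\ge1$ points, where $F$ may depend on $n$. Put
\[
F^*(\gamma)=\sup_{\gamma\le\xi\le1/2}(\xi/\gamma)^2F(\xi).
\]
If $F(\xi)=d/\xi^{z}$ with $z\ge2$, then $F^*=F$. For any non-increasing $F$ we have $F^*(\gamma)\le F(\gamma)/\gamma^2$.

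\begin{theorem}\label{thm:upper}
There is an absolute constant $c_0>0$ such that the following holds. Let $0<\epsilon<1$, let $D=F^*(c_0\epsilon/\log^6n)$, and let $M\ge1$. There is a deterministic streaming algorithm that stores $O(M\log^9n)$ points. At every time $T\le n$, given any decay function $w$ with $\Psi_w(n,D)\le M$, it outputs an $\epsilon$-coreset of the $w$-decayed stream.
\end{theorem}

So $\tilde O(\Psi_w(n,D))$ points suffice for any given $w$, and one summary serves all decay functions within its budget. Nothing is assumed about the number of queries, the aspect ratio or the smoothness of $w$.

The theorem concerns space. The algorithm accesses the problem only through the offline construction, but calls it exponentially many times. Proposition~\ref{prop:fast} gives a polynomial-time version for constructions based on sensitivities. We have not optimized the logarithms, and for polynomial decay itself \cite{BLUZ19} loses fewer of them.

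\paragraph{Approach.} We compress by \emph{halving}: set a few points aside, delete a random half of the rest, and double the survivors. The main step, Lemma~\ref{lem:guard}, says that after setting aside $\tilde O(CD)$ points of a block, the error on any given subset of the block is small relative to
\[
(\text{cost of the subset})+\tfrac1C(\text{cost of the block}).
\]
The linear dependence on $C$ is what makes the final bound tight. Running a coreset construction at accuracy $\epsilon/C$ would typically cost a factor $C^2$.

A decay function is a mixture of sliding windows. The edge of a window of length $a$ cuts one block, say of length $g$. We can afford $C\approx w(a)/w(a+g)$ there, because the points just beyond the edge still carry weight. About $a/g$ such blocks are on their way to the edge, for a total overhead of $a\,w(a)/(g\,w(a+g))$. The best $g$ makes this $\lambda_w(a)$, up to a logarithm.

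\subsection{Lower bound}
\begin{theorem}\label{thm:lower}
For all $1\le d\le n$ there is a query space on $n+1$ points with the following two properties.
\begin{enumerate}
\item Every unweighted dataset of at most $2n$ points has a $\xi$-coreset of size $O(d\,\xi^{-2}\log^2n)$, for every $\xi\le1/2$.
\item Let $w$ be any decay function and let $\epsilon\le10^{-3}$. Suppose that a randomized streaming algorithm, at each fixed time $T\le2n$, with probability at least $2/3$, estimates the $w$-decayed costs of all queries within a factor $1\pm\epsilon$. Then it uses $\Omega(\Psi_w(n,d/\epsilon^2))$ bits.
\end{enumerate}
\end{theorem}

The algorithm here may know $w$ and need not store a coreset. For this query space, each point stored by Theorem~\ref{thm:upper} takes $O(\log n)$ bits. The two theorems therefore match in $w$, $d$ and $\epsilon$ together, up to polylogarithmic factors and a factor of $2$ in the stream length. Some slack in the length is needed for this formula, since a window of length $n$ has no effect on a stream of length $n$. One immediate consequence is a dichotomy.

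\begin{corollary}\label{cor:dich}
Fix a decay function $w$ and a constant $\epsilon\le10^{-3}$. All problems on $\mathrm{poly}(n)$ possible points with offline $\xi$-coresets of size $\mathrm{poly}(\xi^{-1}\log n)$ have $w$-decayed $\epsilon$-coreset algorithms in $\mathrm{polylog}(n)$ space if and only if $\Lambda_w(n)\le\mathrm{polylog}(n)$.
\end{corollary}

In particular, the obstacle that \cite{BLUZ19} met for exponential decay holds for every framework that starts from unweighted coresets. Individual problems can be easier than this worst case. At the end of Section~\ref{sec:lower} we discuss problems that have coresets for arbitrarily weighted inputs.

\paragraph{Approach.} The hard problem is a variant of relative-error rank estimation, with points arriving in increasing order. A query can ignore every point younger than age $a$. If the points are spaced $a/\lambda_w(a)$ steps apart, the older ones weigh at most $w(a)$ in total. Each point can therefore be detected as it reaches age $a$, and the algorithm must remember all that are still on their way. A Hadamard matrix packs $1/\epsilon^2$ points into the room of one.

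\section{Related Work}\label{sec:related}
The closest work is the framework of \cite{BLUZ19}. Grouping items of nearly equal weight goes back to the weight-based histograms of Cohen and Strauss \cite{CS03} for decayed sums; see also \cite{KP05}. Nagawanshi et al.\ \cite{NPWWZ26} recently used such blocks to convert linear sketches into time-decay algorithms under a smoothness condition. For exponential decay, one can instead give each point a fixed weight that grows with its arrival time, a device known as forward decay \cite{CSSX09}.

Writing a decay function as a mixture of windows is also due to \cite{CS03}. It handles all decay functions for problems that have sliding-window algorithms for all window lengths. Examples are sums \cite{DGIM02}, additive-error quantiles \cite{CKT08,CTX09}, and, with a dependence on condition number or aspect ratio, linear algebra \cite{BDM20} and clustering \cite{WZZ23}. Offline coresets alone do not give such algorithms. We know of no earlier characterization of the decay functions that admit a general framework.

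Coresets by repeated halving are classical in discrepancy theory \cite{CM96,KL19}. The relative-error quantile sketch of \cite{CKLTV21} exempts some items from each halving, as we do. Our blocks at geometric scales follow exponential histograms \cite{DGIM02}. The usual way to choose important points is by sensitivity \cite{LS10,FL11}, which pays the product of the total sensitivity and a dimension term. To pay only the offline coreset size we need an auxiliary statement, Lemma~\ref{lem:static}. For $\{0,1\}$-valued costs, sampling results of this kind are due to Brakensiek and Guruswami \cite{BG25} and were sharpened in \cite{LMW26}. We derive the real-valued form that we need from a theorem of Mendelson and Vershynin \cite{MV03}. The Hadamard decoding in our lower bound is in the style of Dwork and Yekhanin \cite{DY08}.

\section{Preliminaries}\label{sec:prelim}
A \emph{query space} consists of a set $\mathcal X$ of points, a set $Q$ of queries and a cost $f:\mathcal X\times Q\to[0,\infty)$. A \emph{dataset} is a finite collection of points, in which repeated occurrences count as distinct elements.

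\begin{definition}[$\epsilon$-coreset]
Let $P$ be a dataset with weights $y\in\R_{\ge0}^P$. A vector $z\in\R_{\ge0}^P$ is an \emph{$\epsilon$-coreset} if
\[
\Big|\sum_{p\in P}(z_p-y_p)f(p,q)\Big|\le\epsilon\sum_{p\in P}y_pf(p,q)\qquad\text{for all }q\in Q.
\]
Its size is the number of its nonzero entries. The dataset is \emph{unweighted} if $y$ is all ones.
\end{definition}

In a stream $p_1,p_2,\dots$, the \emph{age} of $p_i$ at time $T\ge i$ is $T-i+1$. The \emph{$w$-decayed stream} gives $p_i$ the weight $w(T-i+1)$. Space is the memory kept between updates. Our algorithm stores each point with its arrival time and a multiplicity, which together take $O(\log n)$ bits.

We assume that $n$ exceeds an absolute constant, and put $L=\lceil\log_2n\rceil+1$. We write $v(A)=\sum_{p\in A}v_p$ and $\ip{y}{v}_A=\sum_{p\in A}y_pv_p$. The letter $\sigma$ denotes a vector of signs, independent and uniform in all probabilities and expectations. We use the following known results.

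\begin{proposition}[Contraction and Kahane's inequality \cite{LT91}]\label{prop:kahane}
If $\phi$ is convex on $\R^m$ and $|x_i|\le|y_i|$ for all $i$, then $\E\phi((\sigma_ix_i)_i)\le\E\phi((\sigma_iy_i)_i)$. For every seminorm on $\R^m$ and every $r\ge1$, $(\E\|\sigma\|^r)^{1/r}\le O(\sqrt r)\,\E\|\sigma\|$.
\end{proposition}

For a function $u$ on $\{\pm1\}^m$, let $T_\rho u(\sigma)$ be the expected value of $u$ after each coordinate of $\sigma$ is flipped independently with probability $(1-\rho)/2$. Note that $\E[\sigma_i\,T_\rho u]=\rho\,\E[\sigma_iu]$.

\begin{proposition}[Bonami's inequality \cite{OD14}]\label{prop:bonami}
For real-valued $u$, $0\le\rho\le1$ and $r\ge1$, we have $\|T_\rho u\|_r\le\|u\|_{1+\rho^2(r-1)}$, where $\|u\|_r=(\E|u|^r)^{1/r}$.
\end{proposition}

\begin{proposition}[Elton's theorem, in the form of {\cite[Theorem 17]{MV03}}]\label{prop:elton}
There is an absolute constant $0<c_E\le1$ with the following property. Let $\|\cdot\|$ be a seminorm on $\R^m$ with $\|e_i\|\le1$ for all $i$ and $\E\|\sigma\|\ge\delta m>0$. Then there are $\tau\in[c_E\delta,1]$ and $I\subseteq[m]$ such that
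\[
|I|\ge\frac{c_E\,\delta^2m}{\tau^2\log_2^{3.2}(2/\tau)}\qquad\text{and}\qquad\|y\|\ge\tau\sum_i|y_i|\ \text{ for all $y$ supported on $I$}.
\]
\end{proposition}

The cited statement is for vectors in a normed space and Gaussian coefficients. The version above follows by taking a quotient, since the Gaussian average is at least $\sqrt{2/\pi}$ times the average over signs.

\section{Upper bound}\label{sec:upper}
We prove Theorem~\ref{thm:upper}. If $M\ge n$, store the whole stream. If $M<D$, every $w$ with $\Psi_w(n,D)\le M$ vanishes on $(M,n]$, and it suffices to store the points of age at most $M$. So assume $D\le M<n$.

\paragraph{Notation.} Set
\[
\gamma=\frac{c_0\epsilon}{\log^6n},\qquad K=\frac MD,\qquad K'=\lceil2KL\rceil,\qquad\eta=\frac{\epsilon}{4L(2+\ln K')}=\Omega(\epsilon/L^2).
\]
Since $n>D\ge1/(4\gamma^2)$, we have $\gamma\ge1/n$. All datasets in this section have at most $n$ points. Let $\cA(I,\xi)\in\R^I_{\ge0}$ be the $\xi$-coreset that the offline construction returns for the unweighted dataset $I$. For a dataset $P$, let $V_P$ be the set of all $v\in\R_{\ge0}^P$ such that
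\begin{equation}\label{eq:cone}
|\ip{\cA(I,\xi)-\one_I}{v}_I|\le\xi\,v(I)\qquad\text{for all $I\subseteq P$ and all powers of two $\xi\in[\gamma,1/2]$.}
\end{equation}
This is a polyhedral cone. It contains the cost vector $(f(p,q))_{p\in P}$ of every query $q$. If $S\subseteq P$, then restricting a vector of $V_P$ to $S$ gives a vector of $V_S$.

\subsection{Algorithm}
The following definition describes the points that we set aside before halving.

\begin{definition}[Guard]
Let $C\ge1$. A set $B\subseteq P$ is a \emph{$C$-guard} of $P$ if, for each $J\subseteq P\setminus B$, with probability at least $1-n^{-10}$,
\begin{equation}\label{eq:guard}
|\ip{\sigma}{v}_J|\le\eta\,\big(v(J)+v(P)/C\big)\qquad\text{for all }v\in V_P.
\end{equation}
\end{definition}

Algorithm~\ref{alg:halve} halves a set of stored points of equal multiplicity. It divides the ages into blocks at every scale $g$, and guards the younger blocks more heavily. Algorithm~\ref{alg:main} uses it as the reduce step of merge-and-reduce. Lemma~\ref{lem:halve} shows that the required signs exist. Both the guards and the signs can be found by enumeration and linear programming over the cones \eqref{eq:cone}.

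\begin{algorithm}[htb]
\caption{\textsc{Halve}$(P)$, run at time $T_0$}\label{alg:halve}
\begin{algorithmic}[1]
\FOR{each power of two $1\le g\le n$ and each $r\in[K']$}
\STATE $P_{g,r}\gets$ the points of $P$ with age in $((r-1)g,\,rg]$
\STATE $B_{g,r}\gets$ a smallest $(K'/r)$-guard of $P_{g,r}$
\ENDFOR
\STATE $B\gets\{p\in P:\text{the age of $p$ is at most }M\}\cup\bigcup_{g,r}B_{g,r}$
\STATE Choose signs $\sigma$ on $P\setminus B$ so that, for all $g,r$, inequality \eqref{eq:guard} holds for the dataset $P_{g,r}$, for $C=K'/r$, and for every initial segment $J$ of $P_{g,r}\setminus B$ in order of increasing age
\STATE Replace $\sigma$ by $-\sigma$ if fewer than half of the signs are $-1$
\STATE Delete the points with sign $-1$ and double the multiplicities of those with sign $+1$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[htb]
\caption{One summary for all decay functions with $\Psi_w(n,D)\le M$}\label{alg:main}
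\begin{algorithmic}[1]
\FOR{each arriving point}
\STATE Put it in a new bucket of level $0$, with multiplicity $1$
\WHILE{two buckets have the same level $j$}
\STATE Replace them by their union $Z$, of level $j+1$
\STATE Do twice: split $Z$ into classes of equal multiplicity and run \textsc{Halve} on each class
\ENDWHILE
\ENDFOR
\STATE \textbf{Given $w$:} output each stored point with weight (multiplicity)${}\cdot w(\text{age})$
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}
We first show that small guards exist. Fix a dataset $P$. For $A\subseteq P$ and a linear form $\ell$ on $\R^P$ with positive coefficients, define
\[
R(A,\ell)=\E\max\{\ip{\sigma}{v}_A:\ v\in V_P,\ \ell(v)\le1\}.
\]
By contraction, $R$ is monotone in $A$. Putting an absolute value inside the maximum gives a seminorm of $\sigma$ with mean at most $2R(A,\ell)$. Kahane's inequality with $r=10L$ and Markov's inequality then give an absolute constant $\kappa\ge1$ such that, with probability at least $1-n^{-10}$,
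\begin{equation}\label{eq:tail}
|\ip{\sigma}{v}_A|\le\kappa\sqrt L\,R(A,\ell)\,\ell(v)\qquad\text{for all }v\in V_P.
\end{equation}

The first lemma measures the error against the cost of the whole dataset.

\begin{lemma}\label{lem:static}
There are absolute constants $c_1,c_2$ such that the following holds for $\eta_1=c_1L^2\gamma$ and $D_1=c_2L^4D$. Every dataset $S$ has a subset $B$ with $|B|\le D_1$ and $R(S\setminus B,\ell)\le\eta_1$, where $\ell(v)=v(S)$.
\end{lemma}

\begin{proof}
Take $c_1=2^{28}/c_E$ and $c_2=33/c_E$, and suppose that no such $B$ exists. We will find a subset of $S$ on which $\cA$ fails.

\emph{Step 1: a witness that is spread out on average.} Let $U=\{v\in V_S:v(S)\le1\}$. For $x\in[0,1]^S$ with $\sum_px_p\le D_1/2$ and a map $u:\{\pm1\}^S\to U$, put
\[
\Phi(x,u)=\sum_{p\in S}(1-x_p)\,\E[\sigma_pu_p(\sigma)].
\]
For each $x$, the set $B=\{p:x_p>1/2\}$ has size at most $D_1$. By contraction, $\max_u\Phi(x,u)\ge R(S\setminus B,\ell)/2>\eta_1/2$. The function $\Phi$ is affine in each argument, and both domains are compact and convex. By the minimax theorem, a single $u$ has $\Phi(x,u)\ge\eta_1/2$ for all $x$.

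Let $\mu_p=\E u_p$ and $\alpha_p=\E[\sigma_pu_p]$, so that $|\alpha_p|\le\mu_p$ and $\sum_p\mu_p\le1$. At most $D_1/2$ points have $\mu_p>2/D_1$. Taking $x$ to be their indicator shows that the other points have $\sum\alpha_p\ge\eta_1/2$. Those with $\mu_p\le n^{-2}$ contribute at most $1/n\le\eta_1/4$. Split the rest into at most $2L$ classes $\{p:\theta/2<\mu_p\le\theta\}$ with $n^{-2}\le\theta\le2/D_1$. One class $A$, of size $m$, satisfies
\[
\sum_{p\in A}\alpha_p\ge\frac{\eta_1}{8L},\qquad m\theta\le2.
\]

\emph{Step 2: a witness that is spread out pointwise.} Let $u'=T_{1/L}u$. It takes values in $U$ by convexity, and
\[
\E\ip{\sigma}{u'}_A=\frac1L\sum_{p\in A}\alpha_p\ge\frac{c_1\gamma}8.
\]
For $p\in A$ we have $0\le u_p\le1$ and $\E u_p\le\theta$. Proposition~\ref{prop:bonami} with $r=10L+1$ gives
\[
\|u'_p\|_r\le\|u_p\|_{1+10/L}\le\theta^{1/(1+10/L)}\le\theta\cdot n^{20/L}\le2^{20}\theta.
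\]
So, except with probability $n2^{-r}\le n^{-9}$, we have $u'_p\le2^{21}\theta$ for all $p\in A$. Define a seminorm on $\R^A$ by
\[
\|y\|=\sup\{|\ip{y}{v}_A|:\ v\in V_S,\ v_p\le1\text{ for all }p\in A\},
\]
and let $\delta=\E\|\sigma\|/m$. Clearly $\|e_p\|\le1$. The quantity $\ip{\sigma}{u'}_A$ is always at most $1$, and outside the exceptional event it is at most $2^{21}\theta\|\sigma\|$. Hence $2^{21}\theta\delta m\ge c_1\gamma/8-n^{-9}\ge c_1\gamma/16$, that is, $\theta\delta m\ge8\gamma/c_E$. Using $m\theta\le2$ and $\theta\le2/D_1$ in turn, we obtain
\[
\delta\ge4\gamma/c_E,\qquad\delta m\ge\gamma D_1.
\]

\emph{Step 3: a subset with no small coreset.} Proposition~\ref{prop:elton} gives $\tau\in[4\gamma,1]$ and $I\subseteq A$ with
\[
|I|\ge\frac{c_E\gamma^2D_1}{\tau^2L^4}=\frac{33D\gamma^2}{\tau^2}.
\]
Let $\xi$ be the power of two in $(\tau/4,\tau/2]$, and let $y=\cA(I,\xi)-\one_I$. At least $|I|-F(\xi)$ entries of $y$ equal $-1$, so $\|y\|\ge\tau(|I|-F(\xi))$. On the other hand, \eqref{eq:cone} gives $\|y\|\le\xi|I|\le\tau|I|/2$. Therefore
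\[
|I|\le2F(\xi)\le2D\gamma^2/\xi^2\le32D\gamma^2/\tau^2,
\]
a contradiction.
\end{proof}

We now pass from the whole dataset to all of its subsets. If many disjoint groups of points were each hard to halve, a random $1/C$ fraction of the groups would contradict Lemma~\ref{lem:static}.

\begin{lemma}\label{lem:guard}
If $c_0$ is small enough, then for every $C\ge1$, every dataset $P$ has a $C$-guard of size at most $4CD_1$.
\end{lemma}

\begin{proof}
Let $\ell_J(v)=v(J)+v(P)/C$ and $\beta=3\kappa\sqrt L\,\eta_1$. We find $B$ such that $R(J,\ell_J)\le L\beta$ for all $J\subseteq P\setminus B$. By \eqref{eq:tail} this suffices, since $\kappa L^{3/2}\beta=O(L^4\gamma)\le\eta$ for small $c_0$.

\emph{Extracting groups.} Put $\psi(0)=0$ and $\psi(j)=1+\log_2j$ for $j\ge1$. Start with $B=\emptyset$. While some $J\subseteq P\setminus B$ has $R(J,\ell_J)>L\beta$, choose $A\subseteq J$ that maximizes
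\[
R(A,\ell_J)-\beta\,\psi(|A|),
\]
and add $A$ to $B$. The choice $A=J$ has positive value, so the maximizer is nonempty and the process ends.

Let $u(\sigma)\in V_P$ attain the maximum in the definition of $R(A,\ell_J)$. Then
\begin{equation}\label{eq:budget}
u(A)+u(P)/C\le1\qquad\text{for every }\sigma.
\end{equation}
Suppose $A'\subseteq A$ and $|A'|\le|A|/2$. Then $\psi(|A'|)\le\psi(|A|)-1$, so $R(A',\ell_J)\le R(A,\ell_J)-\beta$ by the choice of $A$. Since $\E\ip{\sigma}{u}_{A'}\le R(A',\ell_J)$, we get
\begin{equation}\label{eq:robust}
\E\ip{\sigma}{u}_{A\setminus A'}\ge\beta.
\end{equation}
Note that the same map $u$ works for all such $A'$.

\emph{Bounding their total size.} Let $A_1,A_2,\dots$ be the disjoint groups extracted, with maps $u^1,u^2,\dots$. Suppose that $\sum_i|A_i|>4CD_1$. Select each group independently with probability $1/C$, and let $S$ be the union of the selected groups. Call $i$ \emph{good} if $A_i$ is selected and $\E_\sigma u^i(S)\le2$. Given that $A_i$ is selected, the mean of $\E_\sigma u^i(S)$ over the other selections is at most $1$, by \eqref{eq:budget}. So $i$ is good with probability at least $1/(2C)$. Fix an outcome in which the good groups have total size greater than $2D_1$.

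Apply Lemma~\ref{lem:static} to $S$, and let $B_S$ be the resulting set. As $|B_S|\le D_1$, some good $i$ has $|A_i\cap B_S|\le|A_i|/2$. By monotonicity of $R$ and \eqref{eq:tail} for the dataset $S$, we have
\[
\ip{\sigma}{u^i}_{A_i\setminus B_S}\le\kappa\sqrt L\,\eta_1\,u^i(S)
\]
except with probability $n^{-10}$. The left side is always at most $1$, by \eqref{eq:budget}. Its expectation is thus at most $2\kappa\sqrt L\,\eta_1+n^{-10}<\beta$, contradicting \eqref{eq:robust}.
\end{proof}

Time enters in the next lemma. Call a decay function $w$ \emph{admissible at time $T_0$} if $\lambda_w(a)\le K$ for all $M<a\le T_0$.

\begin{lemma}\label{lem:halve}
In a call to \textsc{Halve}$(P)$ at time $T_0\le n$, the required signs exist and $|B|=O(ML^7)$. Moreover, for every $w$ admissible at time $T_0$ and every $v\in V_P$,
\begin{equation}\label{eq:halve}
\Big|\sum_{p\in P\setminus B}\sigma_p\,w(a_p)\,v_p\Big|\le\frac{\epsilon}{4L}\sum_{p\in P}w(a_p)\,v_p,
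\end{equation}
where $a_p$ is the age of $p$ at time $T_0$.
\end{lemma}

\begin{proof}
There are at most $L$ scales $g$, and at most $n$ nonempty initial segments at each scale. Random signs therefore work with probability at least $1-Ln^{-9}$. By Lemma~\ref{lem:guard},
\[
|B|\le M+L\sum_{r\le K'}4D_1K'/r=O(M+KDL^7)=O(ML^7).
\]

\emph{Reduction to windows.} Let $v[a,b]$ be the sum of $v_p$ over the points of $P$ with $a\le a_p\le b$. Let $e(a)$ be the sum of $\sigma_pv_p$ over the points of $P\setminus B$ with $a_p\le a$. Put $\Delta_a=w(a)-w(a+1)$ for $a<T_0$, and $\Delta_{T_0}=w(T_0)$. These numbers are nonnegative, and
\[
\sum_{p\in P\setminus B}\sigma_pw(a_p)v_p=\sum_{a\le T_0}\Delta_a\,e(a),\qquad\sum_{p\in P}w(a_p)v_p=\sum_{a\le T_0}\Delta_a\,v[1,a].
\]
We have $e(a)=0$ if $a\le M$, and $\Delta_a=0$ if $w(a)=0$. Call the remaining values of $a$ \emph{active}.

\emph{Choosing a scale.} Let $a$ be active. With $g$ ranging over powers of two,
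\[
\frac{a\,w(a)}K\le\sum_{i=1}^aw(a+i-1)\le\sum_{1\le g\le a}g\,w(a+g-1).
\]
So some power of two $g_a\le a$ has $g_a\,w(a+g_a-1)\ge a\,w(a)/(KL)$. Let $r_a=\lceil a/g_a\rceil\le2a/g_a$. Then
\begin{equation}\label{eq:scale}
\frac1{K'}\le\frac{r_a}{K'}\le\frac{w(a+g_a-1)}{w(a)}\le1.
\end{equation}
The ages $1,\dots,a$ consist of the first $r_a-1$ blocks at scale $g_a$ and an initial segment of block $r_a$. That block ends by age $a+g_a-1$. Summing \eqref{eq:guard} over these blocks gives
\begin{equation}\label{eq:window}
|e(a)|\le\eta\Big(2\,v[1,a]+\frac{r_a}{K'}\,v[a+1,a+g_a-1]\Big).
\end{equation}

\emph{Summing over windows.} Multiply \eqref{eq:window} by $\Delta_a$ and sum over active $a$. The first terms total at most $2\eta\sum_pw(a_p)v_p$. In the second terms, a point of age $t$ has coefficient $\eta\sum_a\Delta_ar_a/K'$, where $a$ ranges over the active values with $a<t\le a+g_a-1$. For each such $a$, \eqref{eq:scale} gives $1/K'\le r_a/K'\le w(t)/w(a)$. If there are any such values, let $a_0$ be the least. Then
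\[
\sum_a\Delta_a\frac{r_a}{K'}\le w(t)\sum_{a=a_0}^{t-1}\Big(1-\frac{w(a+1)}{w(a)}\Big)\le w(t)\ln\frac{w(a_0)}{w(t)}\le w(t)\ln K'.
\]
The total is at most $\eta(2+\ln K')\sum_pw(a_p)v_p$, which is \eqref{eq:halve}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Space.} Levels are less than $L$, so multiplicities are powers of two below $2^{2L}$, and a bucket has at most $2L$ classes. By Lemma~\ref{lem:halve}, one round of halving sets aside at most $G=O(ML^8)$ points of a bucket. It thus takes $m$ points to at most $(m+G)/2$, and two rounds take $4G$ points to at most $2G$. By induction, every finished bucket has at most $2G$ points. There are $O(L)$ buckets, for a total of $O(ML^9)$ points.

\emph{Accuracy.} Fix a query, a time $T\le n$, and a decay function $w$ with $\Psi_w(n,D)\le M$. Then $\lambda_w(a)\le K$ for $M<a\le n$. Consider a call to \textsc{Halve} at time $T_0\le T$, and let $b=T-T_0$. A point of age $a$ at time $T_0$ has weight $w'(a)=w(a+b)$ at time $T$. Since $w$ is non-increasing, its mean on $[a+b,2a+b)$ is at least its mean on $[a+b,2a+2b)$. Hence $\lambda_{w'}(a)\le\lambda_w(a+b)$, and $w'$ is admissible at time $T_0$.

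By \eqref{eq:halve}, each round changes the time-$T$ cost of its bucket by a factor within $1\pm\epsilon/(4L)$. By induction, a bucket of level $j$ has the time-$T$ cost of its part of the stream up to a factor $(1\pm\epsilon/(4L))^{2j}$. This lies within $1\pm\epsilon$, and summing over the buckets finishes the proof.
\end{proof}

\paragraph{Applications.} Many offline constructions compute \emph{sensitivity bounds}: numbers $s_p\ge0$ such that $f(p,q)\le s_p\sum_{p'\in P}f(p',q)$ for all $q$. These give guards directly, at the price of a factor $\log|Q|$.

\begin{proposition}\label{prop:fast}
Suppose that $Q$ is finite, and that sensitivity bounds of total at most $\mathfrak S$ can be computed in polynomial time for every dataset of at most $n$ points. Then the guarantee of Theorem~\ref{thm:upper} holds with $D=\mathfrak S\,\epsilon^{-2}\log(n|Q|)$, with probability at least $1-1/n$, for a randomized algorithm with update time $\mathrm{poly}(M,\log n)$.
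\end{proposition}

\begin{proof}
The proof of Theorem~\ref{thm:upper} needs \eqref{eq:guard} only for the cost vectors $v$ of queries. Let $\theta=\eta^2/(2\ln(2n^{10}|Q|))$, and use the guard $B=\{p:s_p>\theta/C\}$. Its size is at most $C\mathfrak S/\theta=O(CL^4D)$. For $J\subseteq P\setminus B$,
\[
\sum_{p\in J}v_p^2\le\theta\,v(J)\,v(P)/C\le\theta\,\big(v(J)+v(P)/C\big)^2.
\]
By Hoeffding's inequality, \eqref{eq:guard} holds for all queries except with probability $n^{-10}$. Draw fresh random signs in every call to \textsc{Halve}, without checking them. Each of the $O(nL)$ calls fails with probability at most $Ln^{-9}$.
\end{proof}

Theorem~\ref{thm:upper} also applies when the offline summary is not a subset of the input. Suppose that every unweighted dataset has a summary of $F(\xi)$ \emph{bits} that determines all costs within $1\pm\xi$. Replace \eqref{eq:cone} by the constraints $|v(X)-v(Y)|\le\xi(v(X)+v(Y))$ for all $X,Y\subseteq P$ with the same summary. Only Step 3 of Lemma~\ref{lem:static} changes. Multiply $c_1$ by $5$ and take $\xi\in(\tau/20,\tau/10]$. By the Gilbert--Varshamov bound, $I$ has at least $e^{|I|/8}$ subsets with pairwise symmetric differences of size at least $|I|/4$. Any two of them satisfy $\|\one_X-\one_Y\|\ge\tau|I|/4>2\xi|I|$, so their summaries differ. Thus $|I|\le8F(\xi)$, which is again a contradiction once $c_2$ is increased.

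\section{Lower bound}\label{sec:lower}
We prove Theorem~\ref{thm:lower}. The hard query space depends on neither $w$ nor $\epsilon$.

\subsection{Construction}
Let $N$ be the power of two with $n\le N<2n$. Let $H$ be an $N\times N$ Hadamard matrix whose first row is all ones. The points are $1,\dots,n$ and a point $\bot$ that has cost zero for every query. The \emph{color} of $i$ is the $c\in[d]$ with $i\equiv c\pmod d$. A query is a triple $(c,b,y)\in[d]\times[n]\times[N]$, and
\[
f\big(i,(c,b,y)\big)=\one[i\text{ has color }c]\cdot\one[i\le b]\cdot(2+H_{yi}).
\]
A hard stream has a set of positions called \emph{slots}. Each slot $i$ independently holds either the point $i$ or $\bot$, with equal probability. All other positions hold $\bot$.

\subsection{Analysis}
\begin{lemma}\label{lem:offline}
Every unweighted dataset of at most $2n$ points has a $\xi$-coreset of size $O(d\,\xi^{-2}\log^2n)$.
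\end{lemma}

\begin{proof}
Discard the copies of $\bot$ and sort each color class. A query that charges the $r^{\text{th}}$ point of a class charges it at most $3$, and charges each of the first $r$ points at least $1$. So $s_p=3/r$ is a sensitivity bound, and these bounds total $O(d\log n)$. Keep each point independently with probability $\min\{1,c_3s_p\xi^{-2}\log n\}$, for a large constant $c_3$, and weight it by the inverse of that probability. There are at most $2n^3$ queries, so Chernoff's inequality and a union bound give the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The first property is Lemma~\ref{lem:offline}. For the second, fix $a\le n$ with $w(a)>0$. Let $\lambda=\lambda_w(a)$ and $k_0=\lfloor10^{-5}/\epsilon^2\rfloor\ge10$. We prove a bound of $\Omega(\min\{a,dk_0\lambda\})$ bits.

We use the standard information argument. Suppose that a decoder, given the memory at a fixed time by which all slots have arrived, guesses the slots with average error probability at most $0.41$. The decoder may share the algorithm's random bits and may continue the stream with $\bot$. By independence of the slots, Fano's inequality and concavity of entropy, the memory then has $\Omega(1)$ bits per slot.

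If $a<4d$, use the slots $1,\dots,\min\{a,d\}$. Their colors are distinct, and their weights are positive when the last one arrives. So the estimate for $(c,n,1)$ reveals slot $c$, and $\Omega(a)$ bits are needed. From now on assume $a\ge4d$.

\emph{The slots.} Let $k=\min\{k_0,\lfloor a/(4d)\rfloor\}$. Let $g$ be the least multiple of $d$ that is at least $a/(4k\lambda)$, and let $m=\lfloor a/(2g)\rfloor$. Then $kg\le a/(4\lambda)+kd\le a/2$, so $m\ge k\ge1$. The slots are the positions $rg+c$ with $0\le r<m$ and $c\in[d]$. They all arrive by time $mg\le a/2$, and the decoder receives the memory at that time. Their number is
\[
md\ge\frac{ad}{4g}\ge\min\Big\{\frac a8,\frac{dk\lambda}2\Big\}\ge\min\Big\{\frac a{16},\frac{dk_0\lambda}2\Big\}.
\]

\emph{One observation.} Fix $c\in[d]$ and $-k<r<m$. Consider the time $T=rg+c+a-1$ and the threshold $b=(r+k-1)g+c$. Then $mg\le T\le2n$ and $1\le b\le n$. Define $x\in\R^N$ by $x_i=w(T-i+1)$ if $i\le b$ is an occupied slot of color $c$, and $x_i=0$ otherwise.

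For $0\le j<k$, the slot $(r+j)g+c$, if it exists, has weight $\omega_j=w(a-jg)\ge w(a)$. The other slots in the support of $x$ have ages $a+jg$ with $1\le j<m$. Their total weight is at most
\[
\sum_{j=1}^{m-1}w(a+jg)\le\frac1g\sum_{t=a}^{2a-1}w(t)=\frac{a\,w(a)}{g\lambda}\le4k\,w(a).
\]
Hence, for the usual vector norms, $\|x\|_1\le5\sum_j\omega_j\le5\sqrt k\,\|\omega\|_2$.

The query $(c,b,y)$ has cost $2\|x\|_1+(Hx)_y\le3\|x\|_1$, with equality for $y=1$. Suppose that all estimates at time $T$ are correct. Then they determine each entry of $Hx$ up to $5\epsilon\|x\|_1$. Since $H/\sqrt N$ is orthogonal, applying $H^{-1}$ gives a vector $\tilde x$ with
\begin{equation}\label{eq:decode}
\|\tilde x-x\|_2\le5\epsilon\|x\|_1\le30\,\epsilon\sqrt k\,\|\omega\|_2.
\end{equation}
Guess that the slot $i=(r+j)g+c$ is occupied if $\tilde x_i\ge\omega_j/2$. A wrong guess contributes at least $\omega_j^2/4$ to $\|\tilde x-x\|_2^2$. So under the distribution $\pi_j=\omega_j^2/\|\omega\|_2^2$, the wrong guesses have mass at most $3600\,\epsilon^2k\le0.036$.

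\emph{The decoder.} The distribution $\pi$ depends on neither $r$ nor $c$. To guess the slot $r'g+c$, draw $j$ from $\pi$ and use the observation with $r=r'-j$. That observation has incorrect estimates with probability at most $1/3$. Each color has $m$ slots and $m+k-1\le2m$ observations. The average error probability is therefore at most $1/3+2\cdot0.036<0.41$, and the memory has $\Omega(md)$ bits.
\end{proof}

\paragraph{Extensions.} \emph{Relative-error quantiles.} For $d=1$, the queries with $y=1$ ask for the decayed rank of $b$, multiplied by $3$. Run the proof with $k=1$. The difference of the ranks of $b$ and $b-1$ gives $x_b$ up to $10\epsilon\,w(a)<w(a)/2$, so rank queries alone recover the slots. Ranks have offline coresets by Lemma~\ref{lem:offline}. For every $w$ and constant $\epsilon\le10^{-3}$, relative-error decayed ranks over $[n]$ therefore take $\tilde O(\Lambda_w(n))$ bits on streams of length $n$, and $\Omega(\Lambda_w(n))$ bits on streams of length $2n$.

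\emph{Coresets for weighted inputs.} Some problems, including $k$-median and $k$-means, have coresets of the same size for all positive input weights. Forward decay \cite{CSSX09} then removes an exponential factor from $w$. If $w(t)=2^{-t/h}w_0(t)$ for a known $h$ and a decay function $w_0$, apply Theorem~\ref{thm:upper} to $w_0$ and the costs $2^{i/h}f(p_i,q)$, and rescale the output. This stores $\tilde O(\Psi_{w_0}(n,D))$ points, whatever the half-life and the aspect ratio.

The stronger hypothesis helps only when $w$ has a very large range. Let $\Gamma$ be the ratio of the largest to the smallest positive value of $w$ on $[n]$, and put $\delta=\epsilon/(3n\Gamma)$. In the definition of $f$, replace $\one[i\le b]$ by $\one[i\le b]+\delta$. For arbitrary weights $z_i$, a point $i$ now has the sensitivity bound $6z_i/(Z_i+\delta Z)$, where $Z$ is the weight of its color class and $Z_i$ is the weight of that class up to $i$. These bounds sum to at most $6\ln(1+1/\delta)$ per color. So all weighted datasets have $\xi$-coresets of size $O(d\,\xi^{-2}\log n\log(n\Gamma/\epsilon))$.

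On the hard streams, this change adds at most $3\delta n\,w(1)\le\epsilon\,w(a)$ to each cost. The case $a<4d$ is unaffected. In the other case, the middle term of \eqref{eq:decode} grows by at most $4\epsilon\,w(a)$, which the constant $30$ absorbs. Thus, whenever $\Gamma/\epsilon\le2^{\mathrm{polylog}(n)}$, the function $\Psi_w$ gives the optimal space under the stronger hypothesis too. We leave open the optimal space under that hypothesis for faster decay, and whether Theorem~\ref{thm:upper} can be achieved with polynomially many calls to an arbitrary offline construction.

\begin{thebibliography}{NPWWZ26}
\small
\bibitem[BDM+20]{BDM20} V. Braverman, P. Drineas, C. Musco, C. Musco, J. Upadhyay, D. P. Woodruff and S. Zhou. Near optimal linear algebra in the online and sliding window models. FOCS, 2020.
\bibitem[BG25]{BG25} J. Brakensiek and V. Guruswami. Redundancy is all you need. STOC, 2025.
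\bibitem[BLUZ19]{BLUZ19} V. Braverman, H. Lang, E. Ullah and S. Zhou. Improved algorithms for time decay streams. arXiv:1907.07574, 2019.
\bibitem[BS80]{BS80} J. L. Bentley and J. B. Saxe. Decomposable searching problems I: Static-to-dynamic transformation. \emph{J. Algorithms}, 1980.
\bibitem[CKL+21]{CKLTV21} G. Cormode, Z. Karnin, E. Liberty, J. Thaler and P. Vesel\'y. Relative error streaming quantiles. PODS, 2021.
\bibitem[CKT08]{CKT08} G. Cormode, F. Korn and S. Tirthapura. Time-decaying aggregates in out-of-order streams. PODS, 2008.
\bibitem[CM96]{CM96} B. Chazelle and J. Matou\v sek. On linear-time deterministic algorithms for optimization problems in fixed dimension. \emph{J. Algorithms}, 1996.
\bibitem[CS03]{CS03} E. Cohen and M. Strauss. Maintaining time-decaying stream aggregates. PODS, 2003.
\bibitem[CSSX09]{CSSX09} G. Cormode, V. Shkapenyuk, D. Srivastava and B. Xu. Forward decay: A practical time decay model for streaming systems. ICDE, 2009.
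\bibitem[CTX09]{CTX09} G. Cormode, S. Tirthapura and B. Xu. Time-decaying sketches for robust aggregation of sensor data. \emph{SIAM J. Comput.}, 39(4), 2009.
\bibitem[DGIM02]{DGIM02} M. Datar, A. Gionis, P. Indyk and R. Motwani. Maintaining stream statistics over sliding windows. \emph{SIAM J. Comput.}, 31(6), 2002.
\bibitem[DY08]{DY08} C. Dwork and S. Yekhanin. New efficient attacks on statistical disclosure control mechanisms. CRYPTO, 2008.
\bibitem[FL11]{FL11} D. Feldman and M. Langberg. A unified framework for approximating and clustering data. STOC, 2011.
\bibitem[KL19]{KL19} Z. Karnin and E. Liberty. Discrepancy, coresets, and sketches in machine learning. COLT, 2019.
\bibitem[KP05]{KP05} T. Kopelowitz and E. Porat. Improved algorithms for polynomial-time decay and time-decay with additive error. ICTCS, 2005.
\bibitem[LMW26]{LMW26} S. Lovett, R. Meka and Y. Wang. Moonflowers and efficient code sparsification. arXiv:2605.08676, 2026.
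\bibitem[LS10]{LS10} M. Langberg and L. J. Schulman. Universal $\epsilon$-approximators for integrals. SODA, 2010.
\bibitem[LT91]{LT91} M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem[MV03]{MV03} S. Mendelson and R. Vershynin. Entropy and the combinatorial dimension. \emph{Invent. Math.}, 152, 2003. Theorem numbering as in arXiv:math/0203275.
\bibitem[NPWWZ26]{NPWWZ26} S. Nagawanshi, S. Panthangi, C. Wang, D. P. Woodruff and S. Zhou. Learning-augmented moment estimation on time-decay models. arXiv:2603.02488, 2026.
\bibitem[O'D14]{OD14} R. O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem[WZZ23]{WZZ23} D. P. Woodruff, P. Zhong and S. Zhou. Near-optimal $k$-clustering in the sliding window model. NeurIPS, 2023.
\end{thebibliography}

\end{document}
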